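\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Haar}{\mathbb{H}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Randomly rotated convex bodies in high dimensions]{Limit laws for mixed volumes and Minkowski sums of randomly rotated convex bodies in the proportional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $K,L\subset\R^n$ be convex bodies and let $U$ be a uniform random orthogonal matrix. We find all limit laws of the mixed volume $V(K[k],UL[n-k])$, divided by its mean, as $n\to\infty$ and $k/n\to p\in(0,1)$. No symmetry, smoothness or position is assumed. The limit depends on one number $\alpha\in[0,1]$, computed from the second moments of the area measures. For $\alpha<1$ it is log-normal with log-variance $-\frac12\ln(1-\alpha)$, and the ratio is close in $L^1$ to the normalized square root of a random determinant. For $\alpha=1$ it is zero. The same holds for $\vol_n(K+UL)$ if the largest term of the additive kinematic formula has index $k$ with $k/n\to p\in(0,1)$. In particular, for two bodies of equal volume in $M$-position, that formula gives $\vol_n(K+UL)$ for most individual rotations up to a factor independent of $n$.
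\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Motivation}

Alonso-Guti\'errez, Besau, Grote, Kabluchko, Reitzner, Th\"ale, Vritsiou and Werner \cite{ABG} considered the image $\Xi_n(L)$ of a convex body $L\subset\R^n$ under a matrix with independent random columns $X_1,\dots,X_n$. For several laws of the columns they proved that $\ln\vol_n(\Xi_n(L))$ is asymptotically normal as $n\to\infty$. The body may be arbitrary because it factors out: the volume equals $|\det(X_1|\dots|X_n)|\vol_n(L)$, which leads to the theorem of Nguyen and Vu \cite{NV} on random determinants.

Once the random body has to interact with a second body, nothing factors out. The basic instance comes from integral geometry. Let $U$ be Haar distributed on $O(n)$, let $\kappa_n=\vol_n(B_2^n)$, and put $w_k(K)=V(K[k],B_2^n[n-k])/\kappa_n$, where $V$ is the mixed volume. The additive kinematic formula \cite{Schneider} states that
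\begin{equation}\label{eq:kin}
\begin{split}
\E\,V(K[k],UL[n-k])&=\kappa_n\,w_k(K)\,w_{n-k}(L),\\
\E\vol_n(K+UL)&=\kappa_n\sum_{k=0}^n\binom nk w_k(K)\,w_{n-k}(L).
\end{split}
\end{equation}
Do these averages describe a \emph{single} random rotation in high dimensions, and what are the fluctuations? We answer both questions for all convex bodies, in the regime where $k$ and $n-k$ are proportional to $n$.

The closest earlier results that we know are of three kinds. Lotz and Tropp \cite{LT}, building on \cite{LMNPT}, locate the dominant terms in formulas such as \eqref{eq:kin}; this concerns the averages. Milman's reverse Brunn--Minkowski inequality \cite{Milman,MP} determines $\vol_n(K+UL)$ for bodies in $M$-position and every $U$, up to a factor $C^n$. Finally, if $L$ has dimension $n-k$, the mixed volume is a multiple of the volume of a random projection of $K$. For such projections, central limit theorems were proved by Paouris, Pivovarov and Zinn \cite{PPZ} for the cube and by Prochno, Th\"ale and Tuchel \cite{PTT} for $\ell_r$-balls, with $k$ fixed. Paouris, Pivovarov and Valettas \cite{PPV} proved concentration of the volume radius for symmetric bodies and a range of $k$ depending on the body. Here both bodies are arbitrary, and we study the volume itself rather than a root of it.

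\subsection{Main results: the case of mixed volumes}

Let $1\le k\le n-1$ and let $K\subset\R^n$ be a compact convex set of dimension at least $k$. Let $\mu_k(K,\cdot)$ be its $k$th area measure, normalized to be a probability measure on the unit sphere. Define
\[
A_k(K):=(n-k)\int uu^{\mathsf T}\,\mu_k(K,du),\qquad T_k(K):=\Id-A_k(K).
\]
We shall see that $T_k(K)$ is an average of orthogonal projections of rank $k$. Hence the \emph{anisotropy}
\[
\alpha_k(K):=\frac{n}{k(n-k)}\,\Bigl\|T_k(K)-\frac kn\,\Id\Bigr\|_{\HS}^2
\]
lies in $[0,1]$. It vanishes exactly when the area measure is isotropic. Examples are listed in Table \ref{table}.

\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|}
\hline
$K$ & $\alpha_k(K)$\\
\hline\hline
irreducible symmetry group ($\ell_r$-balls, regular simplex) & $0$\\
\hline
$w_k$ minimal among all $SL(n)$-images, see \cite{GM} & $0$\\
\hline
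ball, cube or regular simplex of dimension $m\ge k$ & $\frac{k(n-m)}{m(n-k)}$\\
\hline
any convex set of dimension $k$ & $1$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Values of the anisotropy.}\label{table}
\end{table}

Throughout, $Z$ is a standard Gaussian random variable.

\begin{thm}[Limit law for mixed volumes]\label{thm:mixed}
Let $k=k_n$ satisfy $k/n\to p\in(0,1)$ and put $l=n-k$. Let $K_n,L_n\subset\R^n$ be compact convex sets of dimensions at least $k$ and $l$, respectively, with $\alpha_k(K_n)\,\alpha_l(L_n)\to\alpha$. Put
\[
R_n:=\frac{V(K_n[k],UL_n[l])}{\kappa_n\,w_k(K_n)\,w_l(L_n)}.
\]
\begin{enumerate}
\item[i)] If $\alpha<1$, then
\[
\ln R_n\overset{d}{\longrightarrow}\sigma Z-\frac{\sigma^2}{2},\qquad\text{where}\qquad\sigma^2=-\frac12\ln(1-\alpha).
\]
\item[ii)] If $\alpha=1$, then $R_n\to0$ in probability.
\end{enumerate}
\end{thm}

The product of the anisotropies always converges along a subsequence, so the theorem describes every possible limit. The reason for part i) is that a determinant reappears asymptotically.

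\begin{thm}[Approximation by a determinant]\label{thm:det}
In the situation of Theorem \ref{thm:mixed} i) there are deterministic positive definite matrices $\Sigma_n,\Sigma_n'$ such that
\[
\E\,\Biggl|R_n-\frac{\sqrt{\det(\Sigma_n+U\Sigma_n'U^{\mathsf T})}}{\E\sqrt{\det(\Sigma_n+U\Sigma_n'U^{\mathsf T})}}\Biggr|\longrightarrow0 .
\]
\end{thm}

The matrices are explicit functions of $T_k(K_n)$ and $T_l(L_n)$: they are given by \eqref{eq:Sigma} with $\eta\to0$ slowly. Since the anisotropies enter through their product, one isotropic body removes the fluctuations, whatever the other body is.

\begin{cor}\label{cor:iso}
Suppose that $k/n\to p\in(0,1)$ and $\alpha_k(K_n)\to0$. Then $\E|R_n-1|\to0$ uniformly over all $L_n$ of dimension at least $l$. Moreover, if $X_1,\dots,X_n$ are independent, rotationally invariant and almost surely non-zero, then
\[
\frac{V(K_n[k],\Xi_n(L_n)[l])}{\kappa_n\,w_k(K_n)\,w_l(\Xi_n(L_n))}\longrightarrow1\qquad\text{in probability.}
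\]
\end{cor}

\subsection{Main results: the case of Minkowski sums}

A convex body is a compact convex set with non-empty interior.

\begin{thm}[Limit law for Minkowski sums]\label{thm:sum}
Let $K_n,L_n\subset\R^n$ be convex bodies and let $k=k_n$ be the index of a largest term of the sum in \eqref{eq:kin}. Assume that $k/n\to p\in(0,1)$ and $\alpha_k(K_n)\,\alpha_{n-k}(L_n)\to\alpha$. Then the conclusions of Theorems \ref{thm:mixed} and \ref{thm:det} hold with $R_n$ replaced by
\[
S_n:=\frac{\vol_n(K_n+UL_n)}{\E\vol_n(K_n+UL_n)} .
\]
\end{thm}

We say that $K$ is in \emph{$M$-position with constant $D$} if $\vol_n(K)=\kappa_n$ and $\vol_n(K+B_2^n)\le D^n\kappa_n$. Every convex body has such an affine image with an absolute constant $D$ \cite{Milman,MP}. For such bodies the hypotheses hold automatically along subsequences, with $\alpha<1$.

\begin{cor}[Bodies in $M$-position]\label{cor:M}
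Let $K_n,L_n$ be in $M$-position with a fixed constant $D$. Then $(\ln S_n)$ is tight, and each of its limit laws is that of $\sigma Z-\sigma^2/2$ for some $\sigma\le C(D)$. If in addition the symmetry group of $K_n$ is irreducible, then $S_n\to1$ in probability.
\end{cor}

\begin{rmk}
We do not obtain rates of convergence, we do not treat $k=o(n)$ or $n-k=o(n)$, and for $\alpha=1$ we do not identify a rescaled limit of $\ln R_n$.
\end{rmk}

\subsection{Plan of the paper}

Section \ref{sec:mixed} treats mixed volumes. We regard $R_n$ as a probability density on $O(n)$ and write it as a mixture of simple laws indexed by faces and normal vectors of the two bodies. This starts from Betke's formula \cite{Betke} and is a variant of the flag representation of Hug, Rataj and Weil \cite{HRW}. The Alexandrov--Fenchel inequality shows that the faces and normals of every convex body are exponentially concentrated. This allows us to compute second moments and to compare $R_n$ with a determinant. Identifying a limit by matching second moments is the idea of small subgraph conditioning \cite{Janson}, and the splitting according to an overlap is familiar from two-point Kac--Rice computations \cite{Subag}. Section \ref{sec:sum} treats Minkowski sums.

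\section{Proof of Theorem \ref{thm:mixed} and Theorem \ref{thm:det}}\label{sec:mixed}

Mixed volumes and area measures are continuous in the Hausdorff metric. We may therefore assume that $K=K_n$ and $L=L_n$ are $n$-dimensional polytopes. We write $p=k/n$ and $q=l/n$, use the same letters for their limits, and put $T_K=T_k(K)$ and $T_L=T_l(L)$. Passing to subsequences, we assume that $\alpha_k(K)\to\alpha_K$ and $\alpha_l(L)\to\alpha_L$.

For a subspace $F$, let $P_F$ be the orthogonal projection onto $F$ and let $\omega_F$ be the wedge product of an orthonormal basis of $F$. Constants $c,C>0$ may depend on fixed parameters such as the limit $p$, but not on $n$.

\subsection{Random flags}

We use the same letter for a $k$-face $F$ of $K$ and for the linear space parallel to it. Let $N_F\subset F^\perp$ be the normal cone, let $\gamma_{F^\perp}$ be the standard Gaussian measure on $F^\perp$, and put $d=n-k$. The $k$th intrinsic volume is $V_k(K)=\sum_F\vol_k(F)\gamma_{F^\perp}(N_F)$. Choose $(x,F)$ with law
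\[
V_k(K)^{-1}\vol_k(F)\,\mathbf 1\{x\in N_F\}\,\gamma_{F^\perp}(dx),
\]
and put $u=x/|x|$ and $Q=\Id-P_F$. We call $(u,F)$ the \emph{$k$-flag} of $K$. The vector $u$ has law $\mu_k(K,\cdot)$, and $|x|$ has the $\chi_d$ law and is independent of $(u,F)$.

For a smooth vector field $Y$, integrable together with its derivative, we have
\begin{equation}\label{eq:ibp}
\E\ip{x}{Y(x)}=\E\tr\bigl(Q\,DY(x)\bigr).
\end{equation}
Indeed, apply the divergence theorem on each $N_F$. The boundary terms live on the normal cones of the $(k+1)$-faces. For each such face they cancel, because the outer unit normals of its facets $F$, weighted by $\vol_k(F)$, sum to zero. Constant and linear fields give
\[
\E x=0,\qquad A:=A_k(K)=\E\,xx^{\mathsf T}=\E Q,\qquad T_k(K)=\E P_F .
\]

\begin{lemma}\label{lem:AF}
For every positive definite matrix $\Gamma$,
\begin{equation}\label{eq:AF}
W_k(\Gamma):=\E\Bigl[\det(\Gamma|_{F^\perp})\,e^{-\ip{(\Gamma-\Id)x}{x}/2}\Bigr]
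=\frac{V(K[k],\Gamma^{1/2}B_2^n[d])}{V(K[k],B_2^n[d])}\le e^{\tr(A(\Gamma-\Id))/2},
\end{equation}
where $\Gamma|_{F^\perp}$ is the compression of $\Gamma$ to $F^\perp$. Consequently, for symmetric $S$ with $\|S\|_{\mathrm{op}}\le1$ and $0<\delta\le1$,
\begin{equation}\label{eq:conc}
\Pro\bigl(|\tr S(Q-A)|>\delta n\bigr)+\Pro\bigl(|\ip{Sx}{x}-\tr SA|>\delta n\bigr)\le Ce^{-c\delta^2n}.
\end{equation}
\end{lemma}

\begin{proof}
The face $\Gamma^{-1/2}F$ of $\Gamma^{-1/2}K$ has volume $\vol_k(F)\det(\Gamma^{-1}|_F)^{1/2}$ and normal cone $\Gamma^{1/2}N_F$. Since $\det(\Gamma^{-1}|_F)=\det(\Gamma|_{F^\perp})/\det\Gamma$, we get $V_k(\Gamma^{-1/2}K)=(\det\Gamma)^{-1/2}V_k(K)W_k(\Gamma)$. This is the equality in \eqref{eq:AF}. By the Alexandrov--Fenchel inequality, $i\mapsto V(K[k],\Gamma^{1/2}B_2^n[i],B_2^n[d-i])$ is log-concave. Hence
\[
W_k(\Gamma)\le\bigl(\E\ip{\Gamma u}{u}^{1/2}\bigr)^d\le\bigl(\tr(A\Gamma)/d\bigr)^{d/2}\le e^{\tr(A(\Gamma-\Id))/2}.
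\]

Put $\xi=\ip{Sx}{x}-\tr SA$ and $\zeta=2\tr S(Q-A)-\xi$. Taking $\Gamma=\Id+2tS$ and using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain $\E e^{t\zeta}\le e^{4t^2n}$ for $|t|\le\frac14$. For $0<t\le\frac18$ let $\Lambda(t)=\ln\E e^{t\xi}\ge0$, and let $\E_t$ be the expectation with weight $e^{t\xi-\Lambda(t)}$. Formula \eqref{eq:ibp} for $Y=xe^{t\xi}$ gives $\E_t|x|^2\le2n$. For $Y=Sx\,e^{t\xi}$ it gives
\[
\Lambda'(t)=\E_t\zeta+4t\,\E_t|QSx|^2\le\E_t\zeta+8tn .
\]
By the entropy inequality, $2t\,\E_t\zeta\le t\Lambda'(t)-\Lambda(t)+\ln\E e^{2t\zeta}\le t\Lambda'(t)+16t^2n$. Thus $\Lambda'(t)\le32tn$. The same holds for $-S$, and \eqref{eq:conc} follows from Markov's inequality.
\end{proof}

We write $\xi_n\approx c_n$ if for each $\delta>0$ there is $c>0$ such that $\Pro(|\xi_n-c_n|>\delta)\le e^{-cn}$ for large $n$. For a deterministic matrix $T$ with $0\preceq T\preceq\Id$, a random pair $(u,F)$ is called \emph{$T$-regular} if
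\[
\frac1n\tr(SP_F)\approx\frac1n\tr(ST)\qquad\text{and}\qquad\ip{Su}{u}\approx\frac{\tr S(\Id-T)}{\tr(\Id-T)}
\]
uniformly over deterministic symmetric $S$ with $\|S\|_{\mathrm{op}}\le1$. By \eqref{eq:conc}, the $k$-flag $(u,F)$ of $K$ is $T_K$-regular, and the $l$-flag $(v_0,G_0)$ of $L$ is $T_L$-regular. We take these two flags to be independent.

\subsection{The mixed volume as a mixture}

A \emph{frame} $\ff=(u,F;v,G)$ consists of unit vectors $u,v$ and subspaces $F\subset u^\perp$, $G\subset v^\perp$ with $\dim F+\dim G=n-1$. Let $\Haar_\ff$ be the Haar measure conditioned on $Uv=u$, and define the probability measure
\[
\Pro_\ff(dU):=D_\ff(U)\,\Haar_\ff(dU),\qquad D_\ff(U):=\binom{n-1}{\dim F}\,|\omega_F\wedge U\omega_G|^2 .
\]
A function on $O(n)$ is \emph{generated} by a random frame $\ff$ if it is the Haar density of the mixture $\E\,\Pro_\ff$.

Given a law for an angle $\phi$, the \emph{perturbation} of a unit vector $v_0$ is $v=v_0\cos\phi+w\sin\phi$, with $w$ uniform on the unit sphere of $v_0^\perp$. We write $\Phi(v,v_0)$ for its density with respect to the uniform probability measure on the sphere.

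\begin{lemma}\label{lem:mix}
There is a law of $\phi$ with a continuous density, bounded by $Cn$ and supported in $[n^{-1},n^{-1/3}]$, with the following property. If $v$ is the perturbation of $v_0$ and $G=G_0\cap v^\perp$, then the function $\widetilde R$ generated by $(u,F;v,G)$ satisfies $\E|R_n-\widetilde R|\to0$.
\end{lemma}

\begin{proof}
By Betke's formula \cite{Betke}, for almost every $z\in\R^n$,
\[
\binom nkV(K[k],UL[l])=\sum_{F,G_0}\vol_k(F)\vol_l(G_0)\,|\omega_F\wedge U\omega_{G_0}|\,\mathbf 1\{z\in N_F-UN_{G_0}\},
\]
where the sum runs over the $k$-faces of $K$ and the $l$-faces of $L$. Average over a standard Gaussian $z$ and substitute $z=x-Uy$ with $x\in N_F$ and $y\in N_{G_0}$. The Jacobian is $|\omega_F\wedge U\omega_{G_0}|$. Hence $R_n(U)$ is proportional to the mean, over the two flags, of
\[
|\omega_F\wedge U\omega_{G_0}|^2\int_0^\infty\!\!\int_0^\infty r^{l-1}s^{k-1}e^{-(r^2+s^2-2rs\cos\phi)/2}\,dr\,ds ,
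\]
where $\phi$ and $w$ are defined by $v:=U^{\mathsf T}u=v_0\cos\phi+w\sin\phi$. The substitution $(r,s)=\lambda(\sin\psi,\sin(\psi+\phi))/\sin\phi$ shows that the double integral is proportional to $h(\phi)\sin^{1-n}\phi$, where
\[
h(\phi)=\int_0^{\pi-\phi}\sin^{l-1}\psi\,\sin^{k-1}(\psi+\phi)\,d\psi .
\]
Since $F$ and $UG$ lie in $u^\perp$, we also have $|\omega_F\wedge U\omega_{G_0}|=\sin\phi\,|P_{G_0}w|\,|\omega_F\wedge U\omega_G|$.

Under the Haar measure $v$ is uniform, so $\phi$ has density proportional to $\sin^{n-2}\phi$. It follows that $R_n$ is generated by $(u,F;v,G)$ if $\phi$ has density proportional to $h(\phi)\sin\phi$ and $w$ has density $\frac{n-1}{l}|P_{G_0}w|^2$. The latter tends to $1$ in $L^1$. Moreover $h(\phi)\le C\min(n^{-1/2},e^{-cn\phi^2})$, and $h(\phi)\ge cn^{-1/2}$ for $\phi\le n^{-1/2}$. So the density of $\phi$ is at most $Cn\phi$, and $[2n^{-1},n^{-1/3}/2]$ has probability $1-o(1)$. Cutting this density off continuously and making $w$ uniform changes the law of the frame, and hence the mixture, by $o(1)$ in total variation.
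\end{proof}

The pair $(v,G)$ is again $T_L$-regular. The next proposition is the main step. Its proof is given in Section \ref{sec:key}.

\begin{prop}\label{prop:key}
Let $\ff'=(u',F';v',G')$ be a random frame such that $(u',F')$ is $T_1$-regular and $(v',G')$ is $T_2$-regular. Suppose that
\[
\frac{\tr T_1}{n}\to p,\quad\frac{\tr T_2}{n}\to q,\quad\frac{\tr(T_KT_1)}{n}\to p^2+pqs,\quad\frac{\tr(T_LT_2)}{n}\to q^2+pqt,
\]
where $s,t\in[0,1]$ and $st<1$. Then
\[
\E\int\widetilde R\,d\Pro_{\ff'}\longrightarrow(1-st)^{-1/2}\qquad\text{and}\qquad\E\int\widetilde R\,d\Haar_{\ff'}\longrightarrow(1-st)^{1/2}.
\]
\end{prop}

Here we use the version $\widetilde R(U)=\E[\Phi(v,v_0)D_{(u,F;v,G)}(U)]$ with $v=U^{\mathsf T}u$.

\subsection{The determinant}

We need the correlations of minors of a Haar matrix. For subspaces $F,E\subset\R^m$ of equal dimension and $U$ Haar distributed on $O(m)$, put $X(F,E)=\ip{\omega_F}{U\omega_E}$. If the dimension is $r$, then $X^2$ is a product of independent beta variables, which gives
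\begin{equation}\label{eq:crude}
\binom mr\E X^2=1,\qquad\binom mr^2\E X^4\le\frac{(r+1)(r+2)}2 .
\end{equation}

\begin{lemma}\label{lem:minors}
Let $\dim F=\dim E=r$ and $\dim F'=\dim E'=r'$. Suppose that, as $m\to\infty$,
\[
\frac rm,\frac{r'}m\to p,\qquad\frac{\tr(P_FP_{F'})}m\to p^2+pqs,\qquad\frac{\tr(P_EP_{E'})}m\to p^2+pqt,
\]
where $s,t\in[0,1]$ and $st<1$. Let $F_+,E_+,F'_+,E'_+$ be arbitrary extensions of these spaces by one dimension. Then
\begin{align*}
\binom mr\binom m{r'}\,\E\bigl[X(F,E)^2X(F',E')^2\bigr]&\longrightarrow(1-st)^{-2},\\
\binom mr\binom m{r'}\,\E\bigl[X(F,E)X(F_+,E_+)X(F',E')X(F'_+,E'_+)\bigr]&\longrightarrow0 .
\end{align*}
\end{lemma}

The proof is given in Section \ref{sec:minors}. Now fix $\eta\in(0,1)$ and put
\begin{equation}\label{eq:Sigma}
\begin{aligned}
T_1&=(1-\eta)T_K+\eta p\,\Id,&\qquad\Sigma_1&=q\,T_1(\Id-T_1)^{-1},\\
T_2&=(1-\eta)T_L+\eta q\,\Id,&\Sigma_2&=p\,T_2(\Id-T_2)^{-1}.
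\end{aligned}
\end{equation}
The spectra of $\Sigma_1$, $\Sigma_2$ and $\Sigma:=\Sigma_1+U\Sigma_2U^{\mathsf T}$ stay in a compact subset of $(0,\infty)$. Let
\[
Y_\eta:=\tfrac12(\ln\det\Sigma-\E\ln\det\Sigma),\qquad\sigma_\eta^2:=-\tfrac12\ln\bigl(1-(1-\eta)^4\alpha\bigr).
\]

\begin{lemma}\label{lem:model}
For fixed $\eta$ the following hold as $n\to\infty$.
\begin{enumerate}
\item[i)] $Y_\eta\overset d\longrightarrow\sigma_\eta Z$, with convergence of all exponential moments.
\item[ii)] Up to an error tending to zero in $L^2$, the function $e^{Y_\eta}/\E e^{Y_\eta}$ is generated by a random frame whose two pairs are $T_1$-regular and $T_2$-regular.
\item[iii)] The function $e^{-Y_\eta}/\E e^{-Y_\eta}$ is the density of $\E\,\Haar_{\ff'}$ for another random frame $\ff'$ with the same regularity.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Random subspaces.} For $I,J\subset\{1,\dots,n\}$ let $F_I$ and $G_J$ be the spans of the corresponding eigenvectors of $\Sigma_1$ and $\Sigma_2$, and let $\lambda_I$ and $\lambda'_J$ be the products of the corresponding eigenvalues. For $n'\in\{n-1,n\}$ let $\nu_{n'}$ be the law on pairs with $|I|+|J|=n'$ that is proportional to $\lambda_I\lambda'_J/\binom{n'}{|I|}$. Let $\Pro_1,\Pro_2$ select indices independently, with probabilities equal to the eigenvalues of $T_1,T_2$. Then $\nu_{n'}$ is proportional to
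\[
\frac{\Pro_1(I)\,\Pro_2(J)}{b(|I|)},\qquad b(i)=\binom{n'}ip^iq^{n'-i}.
\]
The Chernoff--Hoeffding bound shows that $\Pro_1(|I|=i)$ and $\Pro_2(|J|=n'-i)$ are at most $n^Cb(i)$ for every $i$. By the local limit theorem the terms with $|I|=k$ have total mass at least $n^{-C}$. Thus the marginals of $\nu_{n'}$ are bounded by $n^C\Pro_1$ and $n^C\Pro_2$. By Hoeffding's inequality, uniformly for $\|S\|_{\mathrm{op}}\le1$,
\begin{equation}\label{eq:IJ}
\tfrac1n\tr(SP_{F_I})\approx\tfrac1n\tr(ST_1),\qquad\tfrac1n\tr(SP_{G_J})\approx\tfrac1n\tr(ST_2).
\end{equation}

\emph{Proof of i).} The law of $\Sigma$ is the same for $U$ uniform on $SO(n)$, and $\tr g(\Sigma)$ is a $C\sqrt n\,\|g'\|_\infty$-Lipschitz function of $U$. By concentration on $SO(n)$ \cite{Meckes}, it is subgaussian around its mean with variance parameter $C\|g'\|_\infty^2$. Pass to a subsequence along which the spectral distributions of $\Sigma_1$ and $\Sigma_2$ converge. For a polynomial $g$, the variance of $\tr g(\Sigma)$ then converges and its higher cumulants tend to zero, by real second order freeness \cite{MingoPopa}. Approximating the logarithm in $C^1$, we see that $Y_\eta\to\tau Z$ for some $\tau\ge0$, with all exponential moments.

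By the Cauchy--Binet formula, $\det\Sigma/\E\det\Sigma$ is the $\nu_n$-average of $\binom n{|I|}X(F_I,G_J^\perp)^2$. By \eqref{eq:IJ}, two independent samples satisfy the hypotheses of Lemma \ref{lem:minors} with $s=(1-\eta)^2\alpha_K$ and $t=(1-\eta)^2\alpha_L$, to any given accuracy, outside an exponentially small event. On that event we use \eqref{eq:crude}. The second moment therefore gives $e^{4\tau^2}=(1-(1-\eta)^4\alpha)^{-2}$, that is, $\tau=\sigma_\eta$.

\emph{Random vectors.} Write $y_1=\ip{\Sigma_1u}{u}$ and $y_2=\ip{\Sigma_2v}{v}$. Under a reference law $\mathbb Q$, let $u$, $v$ and $(I,J)\sim\nu_{n-1}$ be independent, where $u$ and $v$ have spherical densities proportional to $y_1^{-k/2}$ and $y_2^{-l/2}$. Put $F=P_{u^\perp}F_I$ and $G=P_{v^\perp}G_J$.

By the gamma integral for $\ip{\Sigma_1x}{x}^{-k/2}$, the vector $u$ is the direction of a centred Gaussian vector with covariance $(\Id+e^\vartheta\Sigma_1/q)^{-1}$, where $\vartheta$ has density proportional to $e^{k\vartheta/2}\det(\Id+e^\vartheta\Sigma_1/q)^{-1/2}$. The logarithm of this density is concave. It is stationary at $0$ because $\tr T_1=k$, and its second derivative is at most $-cn$ on $[-1,1]$. Hence $\vartheta\approx0$. At $\vartheta=0$ the covariance is $\Id-T_1$. Gaussian concentration and \eqref{eq:IJ} now show that $(u,F)$ is $T_1$-regular under $\mathbb Q$, and likewise $(v,G)$ is $T_2$-regular. In particular $y_1\approx p$ and $y_2\approx q$. Consider the weights
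\[
\beta_0=\frac{(y_1/p)^{k/2}(y_2/q)^{l/2}}{(y_1+y_2)^{n/2}},\qquad
\beta_1=\beta_0\,\frac{(1-|P_{F_I}u|^2)(1-|P_{G_J}v|^2)}{y_1+y_2}.
\]
They are bounded by the arithmetic-geometric mean inequality, and they are at least $e^{-o(n)}$ with $\mathbb Q$-probability tending to one. Reweighting $\mathbb Q$ by either of them thus preserves regularity.

\emph{Proof of ii) and iii).} Gaussian integration in polar coordinates gives
\begin{align*}
\int\ip{\Sigma u}{u}^{-n/2}\,du&\propto(\det\Sigma)^{-1/2},\\
\int\det(\Sigma|_{u^\perp})\ip{\Sigma u}{u}^{-n/2-1}\,du&\propto(\det\Sigma)^{1/2}\tr\Sigma^{-2}.
\end{align*}
With $v=U^{\mathsf T}u$ we have $\ip{\Sigma u}{u}=y_1+y_2$ and
\[
\det(\Sigma|_{u^\perp})=\sum_{|I|+|J|=n-1}\lambda_I\lambda_J'\,(1-|P_{F_I}u|^2)(1-|P_{G_J}v|^2)\,|\omega_F\wedge U\omega_G|^2 .
\]
If $u$ and $U$ are independent and uniform, then $u$ and $v$ are independent and uniform, and given both, $U$ is Haar conditioned on $Uv=u$. So the first integral proves iii), with the weight $\beta_0$. The second proves ii), with the weight $\beta_1$, since $n^{-1}\tr\Sigma^{-2}$ is bounded above and below and has variance tending to zero.
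\end{proof}

\subsection{Conclusion of the proofs}\label{sec:concl}

Let $\alpha<1$ and put $g(y)=(1-y)^{-1/2}$. Proposition \ref{prop:key}, applied to the frame that generates $\widetilde R$, gives $\E\widetilde R^2\to g(\alpha)$. For the frame in Lemma \ref{lem:model} ii) we have $s=(1-\eta)\alpha_K$ and $t=(1-\eta)\alpha_L$. Together with Lemma \ref{lem:model} i), this yields
\begin{equation}\label{eq:L2}
\E\Bigl(\widetilde R-\frac{e^{Y_\eta}}{\E e^{Y_\eta}}\Bigr)^2\longrightarrow g(\alpha)-2g\bigl((1-\eta)^2\alpha\bigr)+g\bigl((1-\eta)^4\alpha\bigr).
\end{equation}
The limit does not depend on the subsequence, and it tends to zero as $\eta\to0$. By Lemma \ref{lem:mix}, letting $\eta\to0$ slowly proves Theorem \ref{thm:det}. Since $\sigma_\eta\to\sigma$, Theorem \ref{thm:mixed} i) follows as well.

Let $\alpha=1$. Lemma \ref{lem:model} iii) and the second limit in Proposition \ref{prop:key} give
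\[
\E[\widetilde R\,e^{-Y_\eta}]\longrightarrow e^{\sigma_\eta^2/2}\bigl(1-(1-\eta)^2\bigr)^{1/2}\le e^{-\sigma_\eta^2/2}.
\]
Hence
\begin{equation}\label{eq:sing}
\limsup_{n\to\infty}\E\bigl[R_n\mathbf 1\{Y_\eta\le\sigma_\eta^2/4\}\bigr]\le e^{-\sigma_\eta^2/4},
\end{equation}
while $\Pro(Y_\eta>\sigma_\eta^2/4)\to\Pro(Z>\sigma_\eta/4)$. As $\sigma_\eta\to\infty$ for $\eta\to0$, we get $\E\min(R_n,1)\to0$. This is Theorem \ref{thm:mixed} ii).

In Corollary \ref{cor:iso} we have $\alpha=0$ for every sequence $(L_n)$. Since $R_n\ge0$ and $\E R_n=1$, convergence in probability implies convergence in $L^1$. The second assertion follows by conditioning, because $\Xi_n(L_n)$ has the same law as $U\Xi_n(L_n)$ for an independent $U$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:minors}}\label{sec:minors}

Let $\iota=0$ for the first assertion and $\iota=1$ for the second, and put $m'=m-\iota$. Write $\omega_{F_+}=\omega_F\wedge f$ with a unit vector $f\perp F$. If $\iota=0$, the vectors $f$ and $f'$ are omitted everywhere below. Put $\xi=\omega_F\otimes(\omega_F\wedge f)$, and define $\xi',\zeta,\zeta'$ in the same way from $F',E,E'$. We have to evaluate $\E\ip{\xi}{U\zeta}\ip{\xi'}{U\zeta'}$.

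\emph{Step 1: Expansion.} On double forms, let $\mathsf L$ be multiplication by $\sum_ie_i\otimes e_i$ and let $\mathsf L^*$ be its adjoint, the contraction. We use the following classical facts, see \cite{Kulkarni} and \cite[\S19.5]{FH}. The Schur module with columns of lengths $r+\iota$ and $r$, which contains $\xi$ and $\zeta$, has dimension
\[
s_r=\frac{\iota+1}{r+\iota+1}\binom m{r+\iota}\binom{m+1}r .
\]
It is the orthogonal sum of the spaces $\mathsf L^{r-j}\mathcal H_j$ for $0\le j\le\min(r,m'-r)$, where $\mathcal H_j$ is the traceless part of the module with columns $j+\iota$ and $j$. The $\mathcal H_j$ are absolutely irreducible and pairwise inequivalent under $O(m)$, and $\dim\mathcal H_j=s_j-s_{j-1}$. Normalizing $\mathsf L^{r-j}$ to an isometry, we write $\xi_j\in\mathcal H_j$ for the components of $\xi$.

Choose an orthonormal basis of $f^\perp$ extending one of $F$. On the span of the tensors $e_I\otimes(e_I\wedge f)$, $I\subset\{1,\dots,m'\}$, the operators $\mathsf L$ and $\mathsf L^*$ are the up and down operators of the Boolean lattice. The usual decomposition of functions on $r$-subsets therefore gives
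\[
|\xi_j|^2=b_j\Big/\binom{m'}r,\qquad b_j=\binom{m'}j-\binom{m'}{j-1}.
\]
Let $\chi_j$ be the cosine of the angle between $\xi_j$ and $\xi_j'$, and let $\widehat\chi_j$ be that between $\zeta_j$ and $\zeta_j'$. Schur orthogonality yields
\begin{equation}\label{eq:schur}
\binom{m'}r\binom{m'}{r'}\E\ip{\xi}{U\zeta}\ip{\xi'}{U\zeta'}=\sum_jc_j\,\chi_j\widehat\chi_j,\qquad c_j=\frac{b_j^2}{s_j-s_{j-1}} .
\end{equation}
Since $s_{j-1}/s_j\le j/(m'-j+1)$, we have $c_j\le\binom{m'}j^2/s_j$. Thus $c_j\le j+1$ if $\iota=0$, and in that case $c_j\to j+1$ for fixed $j$. If $\iota=1$, then $c_j\le(j+1)(j+2)/(2m)$.

By symmetry we may assume $s<1$. By dominated convergence it suffices to prove two statements. First, for $\iota=0$ and fixed $j$ we have $\chi_j\to s^j$ and $\widehat\chi_j\to t^j$. Second, $|\chi_j|\le Ce^{-cj}$ for both values of $\iota$ and all $j$.

\emph{Step 2: An integral for $\chi_j$.} Let $x_1,\dots,x_j$ and $y_1,\dots,y_j$ be independent uniform orthonormal systems in $F$ and in $(F+\R f)^\perp$. Let $\mathsf Z$ be the matrix with columns $z_i=x_i+\mathrm iy_i$, and let $z=z_1\wedge\dots\wedge z_j$. The tensor $z\otimes(z\wedge f)$ is traceless, because $\mathsf Z^{\mathsf T}\mathsf Z=0$ and $\mathsf Z^{\mathsf T}f=0$. Its mean is invariant under $O(F)\times O((F+\R f)^\perp)$. Invariance under sign changes places the mean in the Boolean span above. There the kernel of the down operator on $j$-subsets contains, up to scalars, only one vector invariant under the permutations preserving $\{1,\dots,r\}$. So the mean is a multiple of $\xi_j$.

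The traceless part of $(\mathsf L^*)^{r'-j}\xi'/(r'-j)!$ is a positive multiple of $\xi_j'$, of a norm $\ell(r')$ that does not depend on the choice of the $r'$-dimensional space $F'$. The bilinear pairing of this tensor with $z\otimes(z\wedge f)$ equals
\[
\Delta=\det\bigl([\mathsf Z,f]^{\mathsf T}[P_{F'}\mathsf Z,f']\bigr),
\]
and $\Delta=1$ if $(F',f')=(F,f)$. Consequently $\E\Delta=\chi_j\,\ell(r')/\ell(r)$. If $\Delta'$ is defined with the roles of $F$ and $F'$ exchanged, then
\begin{equation}\label{eq:chi}
\chi_j^2=\E\Delta\cdot\E\Delta',\qquad\text{and $\chi_j$ has the sign of $\E\Delta$.}
\end{equation}

\emph{Step 3: Estimates.} Put $\mathsf M=\mathsf Z^{\mathsf T}P_{F'}\mathsf Z=\frac12\mathsf Z^{\mathsf T}(2P_{F'}-\Id)\mathsf Z$, which is a contraction. For fixed $j$ its off-diagonal entries tend to zero in probability, and its diagonal entries tend to $(p+qs)-p(1-s)=s$. By \eqref{eq:chi}, $\chi_j\to s^j$ for $\iota=0$. In the same way $\widehat\chi_j\to t^j$.

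Now let $j$ be arbitrary. The vectors $z_i/\sqrt2$ and $\bar z_i/\sqrt2$ together are orthonormal, and $2P_{F'}-\Id$ is orthogonal. Bessel's inequality and the symmetries $y_i\mapsto-y_i$ give $\E|\mathsf M_{11}|^2+2\sum_{i\ge2}\E|\mathsf M_{i1}|^2\le1$. Hence
\[
\E\|\mathsf M\|_{\HS}^2\le\tfrac12\bigl(1+s^2+o(1)\bigr)j .
\]
The Hilbert--Schmidt norm of the leading $(j-1)\times(j-1)$ block of $\mathsf M$ is a $C$-Lipschitz function on $SO(r)\times SO(m'-r)$. The other rows and columns of the matrix defining $\Delta$ add at most $C$ to the squared norm. By concentration \cite{Meckes}, for $j\ge C$ that squared norm is at most $(1-c)j$ with probability at least $1-e^{-cj}$, and it is always at most $j+C$. The arithmetic-geometric mean inequality gives $\E|\Delta|\le Ce^{-cj}$. The same holds for $\Delta'$, and \eqref{eq:chi} completes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:key}

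We first describe the overlap of a flag with a fixed direction. Part ii) below is a form of the monotonicity formula for minimal surfaces.

\begin{lemma}\label{lem:overlap}
Let $(u,F)$ be the $k$-flag of a polytope, $d=n-k\ge3$, let $z$ be a unit vector, and put $\rho=\ip uz$ and $H_z(r)=(d-1)\,\E[\rho\,\mathbf 1\{\rho>r\}]$.
\begin{enumerate}
\item[i)] $\E[(1-\rho^2-|P_Fz|^2)\,\mathbf 1\{\rho\in dr\}]=H_z(r)\,dr$.
\item[ii)] $H_z(0)\le\sqrt d$, and $H_z(r)(1-r^2)^{-(d-1)/2}$ is non-increasing on $[0,1)$.
\item[iii)] If $a<1$ and $\Pro(|P_Fz|^2<a)\le\beta$, then
\[
H_z(r)\le\sqrt d\,\exp\Bigl(-\frac{(d-1)r^2}{2(1-a)}\Bigr)+\frac{d\beta}{1-a}.
\]
\item[iv)] If $d\to\infty$ and $|P_Fz|^2\to a$ in probability, then $\sqrt d\,\rho\overset d\longrightarrow\sqrt{1-a}\,Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:ibp} to $Y(x)=\psi(\ip xz/|x|)z$ and use $\E|x|=(d-1)\E|x|^{-1}$. This gives
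\[
(d-1)\,\E[\rho\,\psi(\rho)]=\E[(1-\rho^2-|P_Fz|^2)\,\psi'(\rho)] .
\]
Part i) and the bound $\E\rho^2\le1/d$ follow, and so does iv) by Stein's characterization of the normal law. For $r>0$ we have $-dH_z(r)=(d-1)r\,\Pro(\rho\in dr)$. By i), $H_z(r)\,dr$ is at most $(1-r^2)\Pro(\rho\in dr)$, and also at most $(1-a)\Pro(\rho\in dr)+\Pro(\rho\in dr,|P_Fz|^2<a)$. Integrating the two resulting differential inequalities proves ii) and iii). For $r<0$, replace $z$ by $-z$.
\end{proof}

Since $\Pro(\rho>r)\le H_z(r)/((d-1)r)$ for $r>0$, part ii) gives
\begin{equation}\label{eq:cap}
\Pro(\angle(u,z)\le\theta)\le C\sin^{d-1}\theta,\qquad0\le\theta\le\pi/2 .
\end{equation}
Suppose in addition that $d\ge cn$ and $\Pro(|P_Fz|^2<a)\le e^{-cn}$ for a fixed $a>0$. Use iii) at a sufficiently small fixed $r_0>0$, and then ii). This shows that the right side of \eqref{eq:cap} may be multiplied by $e^{-c'n}$ whenever $\cos\theta\ge r_0$. We call this the \emph{improved cap bound}.

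\medskip
\emph{Step 1: Conditioning.} Fix $\ff'$, let the flags of $K$ and $L$ be independent of it, and put $\rho=\ip u{u'}$. Let $f_0$ be the density of one coordinate of a uniform unit vector. Let $f$ be the density of $\ip v{v'}$ when $v$ is the perturbation of $v_0$. Under $\Haar_{\ff'}$ the vector $U^{\mathsf T}u$ is uniform on $\{v:\ip v{v'}=\rho\}$. The average of $\E\,\Phi(\cdot,v_0)$ over this set is the continuous function $f(\rho)/f_0(\rho)$. Hence
\begin{equation}\label{eq:two}
\int\widetilde R\,d\Pro_{\ff'}=\E\Bigl[\frac{f(\rho)}{f_0(\rho)}\,\mathcal J\Bigr],\qquad\mathcal J:=\E\bigl[D_\ff(U)D_{\ff'}(U)\,\big|\,Uv=u,\ Uv'=u'\bigr],
\end{equation}
where $\ff=(u,F;v,G)$ and $(v_0,G_0,v)$ is conditioned on $\ip v{v'}=\rho$. For $\Haar_{\ff'}$ the same formula holds with $\mathcal J$ replaced by $\mathcal J_0$, in which the factor $D_{\ff'}$ is omitted.

\emph{Step 2: The factor $\mathcal J$.} Under the conditioning, $U$ restricts to a uniform isometry from $\{v,v'\}^\perp$ to $\{u,u'\}^\perp$. Both spaces have dimension $m=n-2$. Let $e_1$ and $e_2$ be the unit vectors in the directions $u'-\rho u$ and $v'-\rho v$, so that $Ue_2=e_1$. Put
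\[
a_1=|P_Fe_1|^2=\frac{|P_Fu'|^2}{1-\rho^2},\qquad b_1=|P_Ge_2|^2=\frac{|P_Gv'|^2}{1-\rho^2}.
\]
We can write $\omega_F=\sqrt{a_1}\,e_1\wedge\omega_{F_-}+\sqrt{1-a_1}\,\omega_{F_+}$, where $F_-\subset F_+\subset\{u,u'\}^\perp$ have dimensions $k-1$ and $k$. Decompose $\omega_G$ in the same way, and let $E_\mp$ be the orthogonal complement of $G_\pm$ in $\{v,v'\}^\perp$. Then
\[
D_\ff=\binom{m+1}k\Bigl(\sqrt{a_1(1-b_1)}\,X(F_-,E_-)\pm\sqrt{b_1(1-a_1)}\,X(F_+,E_+)\Bigr)^2 .
\]
An analogous formula holds for $D_{\ff'}$, except that $D_{\ff'}=1$ if $\dim F'\in\{0,n-1\}$. By \eqref{eq:crude}, we always have
\begin{equation}\label{eq:Jcrude}
0\le\mathcal J,\mathcal J_0\le n^C .
\end{equation}
Put $a=p(1-s)$ and $b=q(1-t)$. Suppose that $\rho\to0$, $\dim F'/n\to p$ and
\begin{equation}\label{eq:six}
\begin{aligned}
\tfrac1n\tr(P_FP_{F'})&\to p^2+pqs,&\qquad|P_Fu'|^2,\ |P_{F'}u|^2&\to a,\\
\tfrac1n\tr(P_GP_{G'})&\to q^2+pqt,&|P_Gv'|^2,\ |P_{G'}v|^2&\to b.
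\end{aligned}
\end{equation}
Expand the squares. Terms containing exactly one mixed product have mean zero, since they change sign when the isometry does. Therefore
\[
\mathcal J_0\longrightarrow\frac{a(1-b)}p+\frac{b(1-a)}q=1-st .
\]
Changes of bounded rank do not affect the normalized traces in \eqref{eq:six}, so Lemma \ref{lem:minors} applies to the remaining terms of $\mathcal J$. It gives
\[
\mathcal J\longrightarrow(1-st)^2(1-st)^{-2}=1 .
\]

\emph{Step 3: Typical frames.} Fix a small $\delta>0$. Call the flag $(u,F)$ \emph{good} if the three quantities in the first line of \eqref{eq:six} are within $\delta$ of their limits. Define good flags $(v_0,G_0)$ by the second line, with $(v_0,G_0)$ in place of $(v,G)$. Independence and regularity show that both flags are good outside an event of exponentially small probability. For example,
\[
|P_Fu'|^2\approx\frac{\tr P_F(\Id-T_1)}{\tr(\Id-T_1)}\approx\frac{\tr T_K(\Id-T_1)}{\tr(\Id-T_1)}\longrightarrow a .
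\]
By Markov's inequality there is $c_1=c_1(\delta)>0$ such that $\ff'$ is \emph{typical} with probability at least $1-e^{-c_1n}$. By this we mean that $|\dim F'/n-p|\le\delta$ and that, given $\ff'$, both flags are good with probability at least $1-e^{-c_1n}$. We split \eqref{eq:two} at $|\rho|=\delta_1$, where the constant $\delta_1>0$ is sufficiently small in terms of $\delta$ and $c_1$.

\emph{Step 4: Atypical frames and large overlaps.} By symmetry consider $\rho=\cos\theta\ge0$. Let $v^+$ be the perturbation of $v_0$ with $\phi$ uniform on $[\frac12n^{-1},2n^{-1/3}]$, and let $\Phi^+$ be its density. We claim that
\begin{equation}\label{eq:capplus}
\Pro(\angle(v^+,v')\le\theta_1)\le e^{o(n)}\sin^k\theta_1,\qquad\theta_1:=\theta+n^{-2}.
\end{equation}
For $\theta_1\ge n^{-1/4}$ this follows from the triangle inequality and \eqref{eq:cap} for $L$, for which $d=k$. For $\theta_1<n^{-1/4}$, only $\theta_0:=\angle(v_0,v')\le2n^{-1/4}$ contributes. Projecting onto $v_0^\perp$ gives $|v^+-v'|\ge|w\sin\phi-P_{v_0^\perp}v'|$. The function $|\cdot|^{2-k}$ is superharmonic on $v_0^\perp$, so the mean of $|v^+-v'|^{2-k}$ over $w$ is at most $\sin^{2-k}\theta_0$. By Markov's inequality and \eqref{eq:cap}, the probability in \eqref{eq:capplus} is at most
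\[
\theta_1^{k-2}\,\E\bigl[\sin^{2-k}\theta_0\,\mathbf 1\{\theta_0\le2n^{-1/4}\}\bigr]\le Cn\,\theta_1^{k-2},
\]
which proves the claim.

We have $\Phi(y,v_0)\le n^C\Phi^+(y',v_0)$ whenever $\angle(y,y')\le n^{-2}$. The band $\{\theta\le\angle(\cdot,v')\le\theta_1\}$ has uniform measure at least $n^{-C}\sin^n\theta_1$. Averaging over this band and using \eqref{eq:capplus}, we get
\[
\frac{f(\cos\theta)}{f_0(\cos\theta)}\le e^{o(n)}\sin^{-l}\theta_1\le e^{o(n)}\sin^{2-l}\theta .
\]
By \eqref{eq:cap} for $K$, the mean of $\sin^{2-l}\theta$ is at most $Cn$. With \eqref{eq:Jcrude} it follows that \eqref{eq:two} is at most $e^{o(n)}$ uniformly in $\ff'$. Hence atypical frames contribute $o(1)$.

Since $st<1$, one of $a,b$ is positive, and we take $\delta$ less than half of it. For typical $\ff'$, the improved cap bound with $r_0=\delta_1/2$ then applies to $K$ or to $L$. Inserting it in the same argument shows that $|\rho|>\delta_1$ contributes at most $e^{o(n)-cn}$.

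\emph{Step 5: Small overlaps.} Let $\ff'$ be typical, and let $v$ be the unconditioned perturbation of $v_0$. We have $\ip v{v'}=\ip{v_0}{v'}\cos\phi+\ip w{v'}\sin\phi$ with $\phi\ge1/n$. Given $(v_0,G_0)$, this variable has density at most $Cn^{3/2}$ on $[-\delta_1,\delta_1]$. So flags $(v_0,G_0)$ that are not good make an exponentially small contribution to $f$ on this interval.

Next, $|P_Gv'|^2=|P_{G_0}v'|^2-\ip{w_1}{v'}^2$, where $w_1=P_{G_0}w/|P_{G_0}w|$ is a uniform unit vector in $G_0$. The event $|\ip{w_1}{v'}|>\delta$ has probability at most $2e^{-c\delta^2n}$. For good flags, the density bound $Cn^{3/2}$ persists when we also condition on $w_1$. Indeed, the direction of the component of $w$ in $(G_0+\R v_0)^\perp$ is still uniform, and in the relevant range the projection of $v'$ onto this space has squared length at least $p/2$. So this event, too, contributes an exponentially small amount to $f$.

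On $[-\delta_1,\delta_1]$ we have $1/f_0\le e^{\delta_1^2n}$. Thus, by \eqref{eq:Jcrude} and the choice of $\delta_1$, these exceptional events are negligible in \eqref{eq:two}, as is the event that $(u,F)$ is not good. Outside them, Step 2 shows that $\mathcal J$ and $\mathcal J_0$ are as close as we wish to $1$ and $1-st$, if $\delta$ is small and $n$ is large. It remains to evaluate
\begin{equation}\label{eq:last}
\E\Bigl[\frac{f(\rho)}{f_0(\rho)}\,\mathbf 1\{|\rho|\le\delta_1\}\Bigr].
\end{equation}

Given $v_0$, the variable $\ip v{v'}$ has the same law as $\ip{v_0}z$, where $z$ is the perturbation of $v'$. For good flags, $|P_{G_0}z|^2$ is within $2\delta$ of $b$. Lemma \ref{lem:overlap} i), applied to $L$, therefore gives
\begin{equation}\label{eq:dens}
f(r)=(1+O(\delta))\,\frac{\E_zH_z(r)}{1-b}+O(n^Ce^{-c_1n}),\qquad|r|\le\delta_1 .
\end{equation}
Put $\tau_1=(1-a)/q=1+ps/q$ and $\tau_2=(1-b)/p=1+qt/p$, and let $\varphi_\tau$ be the centred normal density with variance $\tau$. By Lemma \ref{lem:overlap} iv) and the second moment bound in its proof, the following hold in probability with respect to $\ff'$. The conditional law of $\sqrt n\rho$ tends to that of $\sqrt{\tau_1}Z$, and
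\[
\frac{\E_zH_z(y/\sqrt n)}{(1-b)\sqrt n}\longrightarrow\varphi_{\tau_2}(y)\qquad\text{uniformly in $y$.}
\]
Also $f_0(y/\sqrt n)/\sqrt n\to\varphi_1(y)$ locally uniformly. For $0\le y\le\delta_1\sqrt n$, Lemma \ref{lem:overlap} iii) and \eqref{eq:dens} give
\begin{align*}
\frac{f}{f_0}\Bigl(\frac{\pm y}{\sqrt n}\Bigr)&\le Ce^{(1-1/\tau_2+C\delta)y^2/2}+e^{-c_1n/2},\\
\Pro(\sqrt n|\rho|>y)&\le Ce^{-(1/\tau_1-C\delta)y^2/2}+e^{-c_1n/2}.
\end{align*}
Since $1/\tau_1+1/\tau_2-1=(1-st)/(\tau_1\tau_2)>0$, the integrand in \eqref{eq:last} is uniformly integrable for small $\delta$, uniformly over typical $\ff'$. Averaging over $\ff'$ and letting first $n\to\infty$ and then $\delta\to0$, we find that \eqref{eq:last} tends to
\[
\int_\R\frac{\varphi_{\tau_1}(y)\varphi_{\tau_2}(y)}{\varphi_1(y)}\,dy=\bigl(1-(\tau_1-1)(\tau_2-1)\bigr)^{-1/2}=(1-st)^{-1/2}.
\]
Multiplying by the limits of $\mathcal J$ and $\mathcal J_0$ proves both assertions.\hfill$\Box$

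\section{Proof of Theorem \ref{thm:sum} and Corollary \ref{cor:M}}\label{sec:sum}

\subsection{Dependence of $A_j(K)$ on the degree}

The volume of $K+UL$ involves many mixed volumes, and we need to know that the relevant ones fluctuate together. The proof of the next lemma uses the distance integral that also underlies \cite{LMNPT}. We set $A_0=\Id$ and $A_n=0$.

\begin{lemma}\label{lem:degree}
Let $K$ be a convex body and $\lambda>0$. Let $(\nu_j)_{j=0}^n$ be the probability vector proportional to $\lambda^jV_j(K)$, and let $\bar A=\sum_j\nu_jA_j(K)$. Then
\[
\|A_j(K)-\bar A\|_{\HS}^2\le16\ln(1/\nu_j)\qquad\text{for every $j$.}
\]
\end{lemma}

\begin{proof}
By continuity and scaling, assume that $K$ is a polytope and $\lambda=(2\pi)^{-1/2}$. For positive definite $\Gamma$ put
\[
\mathcal W(\Gamma)=\int_{\R^n}\exp\Bigl(-\frac12\min_{y\in K}\ip{\Gamma^{-1}(z-y)}{z-y}\Bigr)\,dz .
\]
The minimum is jointly convex in $(z,\Gamma)$, so $\mathcal W$ is log-concave by Pr\'ekopa's theorem. Writing $z=y+\Gamma x$, with $y$ in a face $F$ and $x\in N_F$, gives $\mathcal W(\Gamma)/\mathcal W(\Id)=\sum_j\nu_jW_j(\Gamma)$, with $W_j$ as in \eqref{eq:AF}. The gradient of $W_j$ at $\Id$ is $A_j/2$. For symmetric $S$ with $\|S\|_{\mathrm{op}}\le\frac12$, Jensen's inequality and the tangent bound for $\ln\mathcal W$ yield
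\[
\nu_j\,e^{\tr(A_jS)/2-\|S\|_{\HS}^2}\le\nu_jW_j(\Id+S)\le e^{\tr(\bar AS)/2}.
\]
Take $S=(A_j-\bar A)/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sum}}

Let $(\pi_j)$ be the probability vector proportional to $\binom njw_j(K)w_{n-j}(L)$, and let $R_{n,j}$ be the ratio in Theorem \ref{thm:mixed} for the degree $j$. Then $S_n=\sum_j\pi_jR_{n,j}$. Indices outside $\mathcal I_n=\{j:\pi_j\ge\pi_k/n^2\}$ contribute $O(1/n)$ in $L^1$.

The sequences $\ln\binom nj$, $\ln w_j(K)$ and $\ln w_{n-j}(L)$ are concave, and their sum is maximal at $k$. So they have supporting lines at $k$ whose slopes add up to zero. On $\mathcal I_n$, each of them lies within $2\ln n$ of its line. For the first sequence this gives $|j-k|\le C\sqrt{n\ln n}$.

Now $V_j(K)=w_j(K)V_j(B_2^n)$, and $\ln V_j(B_2^n)$ is concave, with second differences $O(1/n)$ in this range. Hence $\ln V_j(K)$ lies within $C\ln n$ of a supporting line on $\mathcal I_n$. For a suitable $\lambda$ in Lemma \ref{lem:degree} we thus have $\nu_j\ge n^{-C}$ on $\mathcal I_n$. The same applies to $L$. Consequently
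\[
\|T_j(K)-T_k(K)\|_{\HS}^2+\|T_{n-j}(L)-T_{n-k}(L)\|_{\HS}^2\le C\ln n,\qquad j\in\mathcal I_n .
\]

Define $Y_\eta$ from the degree $k$. For any sequence $j_n\in\mathcal I_n$, the last estimate shows that Proposition \ref{prop:key} applies to the degree $j_n$ with the same limits $s,t$ as in Section \ref{sec:concl}. Therefore \eqref{eq:L2} or \eqref{eq:sing}, according to the value of $\alpha$, holds for the degree $j$ and this one variable $Y_\eta$, uniformly in $j\in\mathcal I_n$. Lemma \ref{lem:mix} holds uniformly as well. Averaging with the weights $\pi_j$ and letting $\eta\to0$ as in Section \ref{sec:concl} completes the proof.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:M}}

By Theorem \ref{thm:sum} and a subsequence argument, it suffices to find $\varepsilon=\varepsilon(D)>0$ such that $\varepsilon\le k/n\le1-\varepsilon$ and $\alpha_k(K)\le1-\varepsilon$ for large $n$.

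For both bodies the sequence $(w_j)$ is log-concave, with $w_0=w_n=1$ and $w_j\le D^n$. For $j\le n/2$ this gives $w_{j+1}(K)/w_j(K)\ge D^{-2}$ and $w_{n-j}(L)/w_{n-j-1}(L)\le D^2$. Thus
\[
\frac{\pi_{j+1}}{\pi_j}\ge\frac{n-j}{j+1}\,D^{-4},\qquad j\le n/2,
\]
and so $k\ge\varepsilon_1n$ for some $\varepsilon_1=\varepsilon_1(D)>0$. By symmetry $l=n-k\ge\varepsilon_1n$.

The matrix $A=A_k(K)$ is invertible, as $K$ has interior points. Apply \eqref{eq:AF} with $\Gamma=A^{-1}$, and bound the mixed volume from below by the Alexandrov--Fenchel inequality. We obtain
\[
(\det A)^{-l/(2n)}\le\kappa_n^{-1}\,V(K[k],A^{-1/2}B_2^n[l])\le D^ne^{k/2}.
\]
Hence $\det A\ge c^n$ with $c=c(D)\in(0,1)$. The eigenvalues of $A$ lie in $(0,1]$, so at most $\varepsilon_1n/4$ of them are below $c^{4/\varepsilon_1}$. Since $\tr(\Id-A)=k$, at least $\varepsilon_1n/2$ of them are at most $1-\varepsilon_1/2$. Therefore
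\[
1-\alpha_k(K)=\frac n{kl}\tr A(\Id-A)\ge\varepsilon
\]
for some $\varepsilon=\varepsilon(D)>0$. If the symmetry group of $K$ is irreducible, then $\alpha_k(K)=0$, which gives the last assertion.\hfill$\Box$

\end{document}
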